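# A Noisy Ellipsoid Method for Privacy-Preserving Personalized Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller posts personalized prices to $T$ customers while learning a generalized linear demand model in dimension $d$, and must keep each customer's data private. Chen, Simchi-Levi and Wang showed that anticipating $(\varepsilon,\delta)$-differential privacy is compatible with regret $\widetilde O(\varepsilon^{-1}\sqrt{d^3T})$ for arbitrary customers, and $\widetilde O(d\sqrt T+\varepsilon^{-2}d^2)$ for i.i.d. customers with a non-degenerate distribution. We give one elementary proof of both guarantees, using a simpler policy. The policy keeps an ellipsoid around the unknown parameter and updates it from one noisy sum per batch of customers. Privacy follows from a single use of the Gaussian mechanism, and the regret bound from a scalar tail inequality and a volume argument. The proof gives regret $\widetilde O(d\sqrt T+\varepsilon^{-2}d^2)$ with no distributional assumption. With batches of size one, it gives $\widetilde O(\varepsilon^{-1}\sqrt{d^3T})$ under local privacy.

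## 1. Introduction

An online seller who learns from past transactions passes some of what it learns to future buyers through its prices. A stranger who requests a few quotes may thereby find out something about an earlier customer's profile or purchase. Differential privacy limits such inference, and the seller would like to know how much revenue the protection costs.

Chen, Simchi-Levi and Wang (2022), henceforth CSW, bounded this cost for generalized linear demand. Their main result (Theorem 1 there) gives an anticipating $(\varepsilon,\delta)$-differentially private policy whose regret, on any sequence of customers fixed in advance, is

$$\widetilde O\Big(\varepsilon^{-1}\sqrt{d^3T\ln^5(1/\delta)}\Big).\tag{1}$$

For i.i.d. customers with a non-degenerate feature covariance and a long enough horizon, their Theorem 2 improves this to

$$\widetilde O\big(d\sqrt T+\varepsilon^{-2}d^2\ln^{10}(1/\delta)\big).\tag{2}$$

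Here and below, $\widetilde O$ hides powers of $\ln T$ and polynomial factors in the constants of the demand model.

Their proof has several layers. A binary tree releases noisy covariance matrices. The determinants of these matrices decide when to recompute a perturbed maximum likelihood estimate. Advanced composition accounts for the repeated use of the data, and a separate argument keeps the estimate in the interior of its constraint set. This paper obtains (1) and (2) without these steps.

### 1.1 Our contributions

**One short proof of both regret bounds.** Under the assumptions of CSW, we give an anticipating $(\varepsilon,\delta)$-differentially private policy whose regret on any fixed sequence of customers is

$$\widetilde O\Big(d\sqrt T+\min\Big\{\varepsilon^{-1}d\sqrt{T\ln(e/\delta)},\ \varepsilon^{-2}d^2\ln(e/\delta)\Big\}\Big).\tag{3}$$

This improves (1) by a factor $\sqrt d$ and gives (2) without its extra assumptions. CSW phrase their theorems for their own algorithm. We prove the same privacy and regret guarantees for a different one, and make no new claim about theirs.

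**Technical contributions.** Three choices shorten the proof.

1. *Each record is used once, on a fixed schedule.* The privacy argument therefore needs no tree, composition theorem or private stopping rule.
2. *The center and shape of the ellipsoid move together.* In the ellipsoid's own coordinates, the estimation error satisfies $z_{k+1}=C_kz_k+e_k$, where $C_k$ is a contraction and $e_k$ is centered noise. This identity replaces both the likelihood analysis and self-normalized concentration.
3. *The shape is stored as a square matrix that need not be symmetric.* There is then no positive definiteness or monotonicity to restore after adding noise, and no random matrix theory is needed.

Apart from Markov's inequality, the only probabilistic tools are the Gaussian mechanism and the scalar Azuma–Hoeffding inequality.

### 1.2 Organization

Section 2 reviews earlier work. Sections 3 and 4 give the model and the privacy notion, and Section 5 gives the policy. Section 6 states its three properties, from which Section 7 derives the regret bounds. Section 8 treats local privacy and Section 9 concludes. Complete proofs are in the supplementary material that follows Section 9.

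## 2. Literature Review

**Pricing and bandits with demand learning.** Cohen et al. (2020) price with features by maintaining an ellipsoid and charging mistakes to its loss of volume. Updating a square factor of an ellipsoid multiplicatively goes back to space dilation (Shor 1985). Optimism with a log-determinant potential is standard for linear bandits (Dani et al. 2008, Abbasi-Yadkori et al. 2011). Zhang et al. (2016) and Jun et al. (2017) avoid maximum likelihood in logistic and generalized linear bandits by using the online Newton step of Hazan et al. (2007). Our update of the center is a weighted step of that kind.

**Private online learning.** Shariff and Sheffet (2018) introduced joint privacy for linear contextual bandits and achieved it by tree-based aggregation. Chowdhury and Zhou (2022) privatize sums over fixed batches. For generalized linear rewards and adversarial contexts, Sarmasarkar (2026) combines trees, private optimization and two switching criteria. The leading term of that bound does not depend on the smallest slope of the link, a refinement that neither CSW nor this paper attempts. Its privacy term grows as $\sqrt T$.

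Two papers are closest to ours, and we borrow from both.

Chen et al. (2025) introduced information-weighted regression. It preconditions each feature, weights it by the inverse of its preconditioned length, and adds noise in the new coordinates. The preconditioner is itself found by a private iteration. Our statistic $u_tv_t^\top$ is a capped version of theirs. Their bandit results cover generalized linear rewards with i.i.d. contexts.

Zhou (2026) treats linear rewards and adaptively chosen contexts, with regret $\widetilde O(d\sqrt T+d^{5/2}/\varepsilon)$. That work uses the uncertainty weights of He et al. (2022), releases normalized sums over disjoint blocks, and charges regret to a weighted trace, as we do. It also needs a private threshold test to end each block, a correction that keeps the noisy covariance monotone, operator-norm bounds on the noise, and a self-normalized inequality. Zhou reports concurrent work by Saha et al. that attains the privacy term $d^2/\varepsilon$ for linear rewards, using trees and nested confidence sets. Both privacy terms depend on $\varepsilon$ more mildly than our $d^2/\varepsilon^2$.

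What we believe to be new is the coupled update (8) and the analysis it permits.

## 3. Pricing models and assumptions

The customers' personal information $x_1,\dots,x_T$ is arbitrary and fixed before selling starts. In period $t$ the seller sees $x_t$, posts $p_t\in[0,1]$, and observes the demand

$$y_t=f(\phi_t^\top\theta^*)+\xi_t,\qquad \phi_t=\phi(x_t,p_t)\in\mathbb R^d .$$

The feature map $\phi$ and the link $f$ are known, and $\theta^*$ is unknown. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. We need only the following part of the assumptions of CSW.

1. $|y_t|\le B_Y$ always.
2. $\|\theta^*\|\le1$, and $\|\phi(x,p)\|\le1$ for all $x$ and $p$.
3. $\xi_t$ has mean zero given everything that precedes the observation of $y_t$.
4. On $[-1,1]$, the link takes values in $[0,1]$ and satisfies $K^{-1}\le f'\le K$, where $K\ge1$.

The model never evaluates $f$ outside $[-1,1]$. We therefore redefine it there, continuously and with slope one. Every chord of $f$ then has slope in $[K^{-1},K]$.

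The regret is

$$\mathrm{Regret}=\sum_{t=1}^T\Big[\max_{p\in[0,1]}pf(\phi(x_t,p)^\top\theta^*)-p_tf(\phi_t^\top\theta^*)\Big],$$

and each summand lies in $[0,1]$. As in CSW, maxima over prices are taken to be attained. Ties are broken by a fixed measurable rule.

## 4. Preliminaries on differential privacy

### 4.1 Anticipating differential privacy

A database is any sequence $D=\{(x_t,y_t)\}_{t=1}^T$ with $|y_t|\le B_Y$. It need not follow the demand model. Throughout, $\varepsilon>0$ and $0<\delta<1$.

**Definition 1** (Shariff and Sheffet 2018, CSW). A policy is *anticipating $(\varepsilon,\delta)$-differentially private* if, whenever $D$ and $D'$ differ only in period $t$, every measurable set $\mathcal P$ satisfies

$$\Pr[(p_{t+1},\dots,p_T)\in\mathcal P\mid D]\le e^\varepsilon\Pr[(p_{t+1},\dots,p_T)\in\mathcal P\mid D']+\delta .$$

### 4.2 Two standard facts

Say that a random variable $X$ has *variance proxy* $c$ if $\mathbb Ee^{\lambda X}\le e^{\lambda^2c/2}$ for all real $\lambda$. A centered Gaussian has its variance as a proxy. By Hoeffding's lemma, a centered variable confined to an interval of length $2B$ has proxy $B^2$. In particular, $\xi_t$ has conditional proxy $B_Y^2$.

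**Fact 1** (Azuma–Hoeffding). Let $X_1,\dots,X_m$ be adapted, and let $X_j$ have a constant proxy $c_j$ given the past. Then $\sum_jX_j$ has proxy $c=\sum_jc_j$, and for every $L>0$,

$$\Pr\Big[\Big|\sum_jX_j\Big|>\sqrt{2Lc}\Big]\le2e^{-L}.$$

**Fact 2** (Gaussian mechanism; see Bun and Steinke 2016). Let

$$\sigma^2=2\big(\ln(1/\delta)+\varepsilon\big)/\varepsilon^2 .$$

If $\|S-S'\|\le\Delta$ and $Z\sim\mathcal N(0,\Delta^2\sigma^2I)$, then $\Pr[S+Z\in\mathcal A]\le e^\varepsilon\Pr[S'+Z\in\mathcal A]+\delta$ for every measurable set $\mathcal A$.

This value of $\sigma$ is checked in Section EC.1.

## 5. Algorithmic framework

### 5.1 Parameters

Choose a batch size $n\in\{1,\dots,T\}$. Split the horizon into $N=\lceil T/n\rceil$ consecutive batches $\mathcal T_1,\dots,\mathcal T_N$ of at most $n$ periods each. Put $L=4\ln(2T)$ and $R=K(B_Y+K+2)$. The step size $\eta$ and the noise level $\tau$ are given by

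$$\frac1\eta=R\Big(2n+6\sqrt{LN(n+8d\sigma^2)}\Big),\qquad \tau=2\eta R\sigma .$$

Since $R\ge\max\{3,K^2\}$, these choices ensure

$$\eta n\le\min\Big\{\frac16,\frac1{K^2}\Big\},\qquad \nu:=\eta^2R^2n+2d\tau^2\le\frac1{36LN}.\tag{4}$$

The first inequality keeps each step small. The second keeps the total noise small, as $\nu$ will bound the variance contributed by one batch.

### 5.2 Our policy

During batch $k$ the policy holds a center $\theta_k$ and an invertible matrix $A_k$. They describe the ellipsoid $\{\theta:\|A_k(\theta-\theta_k)\|\le1\}$.

**Algorithm 1 (noisy ellipsoid pricing).** Start from $\theta_1=0$ and $A_1=I/2$. For $k=1,\dots,N$, do the following.

1. *Price.* For each $t\in\mathcal T_k$, post
$$p_t\in\arg\max_{p\in[0,1]}\ pf\big(\phi(x_t,p)^\top\theta_k\big)+K\big\|A_k^{-\top}\phi(x_t,p)\big\|.\tag{5}$$

2. *Normalize.* For each $t\in\mathcal T_k$, set
$$v_t=A_k^{-\top}\phi_t,\qquad w_t=\|v_t\|,\qquad u_t=\frac{v_t}{\max\{w_t,w_t^2\}},\tag{6}$$
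with $u_t=0$ if $v_t=0$. Let $r_t$ be the residual $y_t-f(\phi_t^\top\theta_k)$, truncated to absolute value at most $B_Y+1+Kw_t$.

3. *Release.* Draw $W_k\in\mathbb R^{d\times d}$ and $b_k\in\mathbb R^d$ with fresh independent $\mathcal N(0,\tau^2)$ entries. Release $\widetilde H_k=H_k+W_k$ and $\widetilde g_k=g_k+b_k$, where
$$H_k=\eta\sum_{t\in\mathcal T_k}u_tv_t^\top,\qquad g_k=\eta K\sum_{t\in\mathcal T_k}r_tu_t.\tag{7}$$

4. *Update.* Set
$$A_{k+1}=(I+\widetilde H_k)A_k,\qquad \theta_{k+1}=\theta_k+A_{k+1}^{-1}\widetilde g_k.\tag{8}$$

The matrix $I+\widetilde H_k$ has a density, so every $A_k$ is almost surely invertible, whatever the database. The number $w_t$ is the half-width of the ellipsoid as measured by $\phi_t$. Directly from (6),

$$\|u_t\|\le\frac1{\max\{1,w_t\}},\qquad u_tv_t^\top\succeq0,\qquad \|u_tv_t^\top\|_F=\operatorname{tr}(u_tv_t^\top)=\min\{1,w_t\}.\tag{9}$$

**Remark 1 (Time complexity).** Besides the one-dimensional search (5), the policy takes $O(d^2)$ operations per customer and $O(d^3)$ per batch. It stores $O(d^2)$ numbers.

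## 6. Analysis of the private releaser

A record affects one bounded term of one sum in (7). This gives privacy.

**Proposition 1.** For every batch size, Algorithm 1 is anticipating $(\varepsilon,\delta)$-differentially private.

The next two lemmas are the two halves of an ellipsoid argument: the ellipsoid keeps the true parameter, and it cannot often be wide. Both assume $N\ge d$, because the regret bound will be trivial otherwise.

**Lemma 1.** Let $N\ge d$. With probability at least $1-\frac1{2T}$, we have $\|A_k(\theta^*-\theta_k)\|\le1$ for all $k\le N$.

**Lemma 2.** Let $N\ge d$. With probability at least $1-\frac1{2T}$,

$$\sum_{t=1}^T\min\{1,w_t\}\le\frac{2dL}\eta .$$

Lemma 1 rests on the factor $K$ in (7). It moves the center toward $\theta^*$ at least as fast as the ellipsoid shrinks, so that only noise can push $\theta^*$ out. For Lemma 2, each customer adds about $\eta\min\{1,w_t\}$ to $\ln\det A_k$, while the entries of $A_k$ remain polynomial in $T$.

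## 7. Regret analysis

### 7.1 The general case

While the ellipsoid contains $\theta^*$, the optimistic price (5) loses at most $2K\min\{1,w_t\}$. The two lemmas then give the main result.

**Theorem 1.** For every sequence $x_1,\dots,x_T$ and every batch size $n$, Algorithm 1 is anticipating $(\varepsilon,\delta)$-differentially private, and with probability at least $1-1/T$,

$$\mathrm{Regret}\le\frac{4KdL}\eta\le8KRdL\Big(n+3\sqrt{2LT\,(1+8d\sigma^2/n)}\Big).\tag{10}$$

The expected regret is at most this bound plus one.

### 7.2 Improved regret from the choice of batch size

Longer batches delay learning but require fewer noisy releases. At $n\approx d\sigma^2$, the two terms of $\nu$ in (4) are comparable.

**Corollary 1.** With $n=\min\{T,\lceil d\sigma^2\rceil\}$, the regret of Algorithm 1 is bounded by (3), both in expectation and with probability at least $1-1/T$.

In the usual range $\varepsilon\le1$, $\delta\le1/2$, the first entry of the minimum in (3) gives (1), and the second gives (2). For i.i.d. customers, one conditions on $x_1,\dots,x_T$. Large $\varepsilon$ is covered as well. The explicit bound in Theorem 1 of CSW contains a term of order $d\sqrt T$, which (1) absorbs when $\varepsilon\le\sqrt d$. With that term retained, (3) implies their rate for every $\varepsilon>0$.

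## 8. Discussion: local privacy

CSW list local privacy as a future direction. In that model the learner never sees a raw record. Each customer sends one message, whose distribution given the earlier messages must satisfy the $(\varepsilon,\delta)$ inequality for any two values of her record.

When $n=1$, a customer who is shown $(\theta_k,A_k)$ can carry out Steps 1–3 herself and send only $(\widetilde H_k,\widetilde g_k)$.

**Corollary 2.** Let $n=1$ and $\varepsilon\le1$. Then Algorithm 1 is locally $(\varepsilon,\delta)$-differentially private, and its expected regret is $\widetilde O\big(\varepsilon^{-1}\sqrt{d^3T\ln(e/\delta)}\big)$.

The rate (1) thus holds without a trusted learner. For comparison, Zheng et al. (2020) obtain regret of order $T^{3/4}$. Chen and Rakhlin (2025) obtain $\widetilde O(\varepsilon^{-1}\sqrt{d^3T})$ for linear rewards by a method that is not computationally efficient. Chen et al. (2025) obtain $\widetilde O(\varepsilon^{-1}\sqrt{d^5T})$ efficiently for i.i.d. contexts.

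## 9. Conclusions and future directions

Both regret guarantees of CSW follow from one Gaussian release per batch, one linear recursion and one volume estimate. We do not claim that the privacy term $\varepsilon^{-2}d^2$ is optimal. The results for linear rewards suggest that $\varepsilon^{-1}$ is the right dependence, and it would be useful to reach it for generalized linear demand with an equally short proof.

## Supplementary material: proofs

### EC.1 Proof of Proposition 1

Let $D$ and $D'$ differ only in period $t\in\mathcal T_k$. Condition on the noise of all batches other than $k$. Then $(\theta_k,A_k)$ is fixed and is the same for both databases, and so is every term of (7) except the one with index $t$. By (9) and the truncation of $r_t$,

$$\|u_tv_t^\top\|_F+K|r_t|\,\|u_t\|\le1+K(B_Y+1+K)\le R .$$

The two values of $(H_k,g_k)$ are therefore within Euclidean distance $2\eta R$. Since $\tau=2\eta R\sigma$, Fact 2 applies to $(\widetilde H_k,\widetilde g_k)$.

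The prices in periods other than $t$ are a function of $(\widetilde H_k,\widetilde g_k)$, and this function is the same for $D$ and $D'$. So they satisfy the $(\varepsilon,\delta)$ inequality too. Averaging over the noise of the other batches finishes the proof. ∎

*The constant in Fact 2.* Under the law of $S+Z$, the log-likelihood ratio against $S'+Z$ is $\mathcal N(\mu^2/2,\mu^2)$ for some $0\le\mu\le1/\sigma$. Put $\alpha^2=2\ln(1/\delta)$ and $\beta^2=\alpha^2+2\varepsilon$, with $\alpha,\beta>0$. Then $1/\sigma=(\beta^2-\alpha^2)/(2\beta)\le\beta-\alpha$. Outside an event of probability $\delta$, the log-likelihood ratio is thus at most $\mu^2/2+\mu\alpha\le(\beta^2-\alpha^2)/2=\varepsilon$.

### EC.2 Proof of Lemma 1

Let $z_k=A_k(\theta^*-\theta_k)$, so that $\|z_1\|\le1/2$. The update (8) says exactly that

$$z_{k+1}=(I+\widetilde H_k)z_k-\widetilde g_k.\tag{11}$$

**The recursion.** For $t\in\mathcal T_k$ we have $\phi_t^\top(\theta^*-\theta_k)=v_t^\top z_k$. Hence

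$$y_t-f(\phi_t^\top\theta_k)=\xi_t+a_tv_t^\top z_k,$$

where $a_t\in[K^{-1},K]$ is the slope of the chord of $f$ between $\phi_t^\top\theta_k$ and $\phi_t^\top\theta^*$. Take $a_t=1$ if these points coincide.

Suppose $\|z_k\|\le1$. The residual is then at most $B_Y+1+Kw_t$ in absolute value, so it is not truncated. Substituting it into (11) gives $z_{k+1}=C_kz_k+e_k$, with

$$C_k=I-\eta\sum_{t\in\mathcal T_k}(Ka_t-1)\,u_tv_t^\top,\qquad e_k=W_kz_k-b_k-\eta K\sum_{t\in\mathcal T_k}\xi_tu_t .$$

We have $0\le Ka_t-1\le K^2$ and $\eta nK^2\le1$, so (9) gives $0\preceq C_k\preceq I$. Therefore

$$\|z_{k+1}\|^2\le\|z_k\|^2+2\langle C_kz_k,e_k\rangle+\|e_k\|^2\qquad\text{whenever }\|z_k\|\le1.\tag{12}$$

When $\|z_k\|>1$, define $e_k=0$.

**The noise.** Condition on the history before batch $k$. Because the $x_t$ are fixed in advance, this determines $z_k$, $C_k$ and all the $u_t$ of the batch. If $\|z_k\|\le1$, then $W_kz_k-b_k$ is Gaussian with covariance at most $2\tau^2I$. Also $KB_Y\le R$. By Fact 1, for every fixed vector $q$ the variable $\langle q,e_k\rangle$ has conditional proxy $q^\top\Sigma_kq$, where

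$$\Sigma_k=2\tau^2I+\eta^2R^2\sum_{t\in\mathcal T_k}u_tu_t^\top,\qquad \operatorname{tr}\Sigma_k\le\nu .$$

In particular, the $i$th coordinate of $e_k$ has conditional proxy $(\Sigma_k)_{ii}$. The variable $\langle C_kz_k,e_k\rangle$ has conditional proxy $\nu$, since either $\|C_kz_k\|\le1$ or $e_k=0$.

Apply the tail bound of Fact 1 to the $Nd$ coordinates and to the $N$ partial sums of these inner products. As $d\le N\le T$, the total failure probability is at most $2N(d+1)e^{-L}\le\frac1{2T}$. Outside the failure event, (4) gives, for every $k\le N$,

$$\|e_k\|^2\le2L\nu\le\frac1{18N},\qquad \sum_{j\le k}\langle C_jz_j,e_j\rangle\le\sqrt{2LN\nu}\le\frac14 .$$

**Induction.** Assume these bounds. If $\|z_1\|,\dots,\|z_k\|\le1$, summing (12) gives

$$\|z_{k+1}\|^2\le\frac14+\frac12+\frac1{18}<1 .\qquad∎$$

### EC.3 Proof of Lemma 2

By (9), the claim is that $\sum_k\operatorname{tr}H_k\le2dL$. We bound

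$$\det(2A_{N+1})=\prod_{k=1}^N\det(I+H_k+W_k)$$

from both sides. Note that (4) gives $\tau^2\le1/(72LNd)$.

**Upper bound.** Since $v_t^\top A_k=\phi_t^\top$,

$$A_{k+1}=A_k+\eta\sum_{t\in\mathcal T_k}u_t\phi_t^\top+W_kA_k .$$

The middle term has Frobenius norm at most $\eta n\le1$. The matrix $W_k$ is centered and independent of the first two terms. So $\rho_k=(\mathbb E\|A_k\|_F^2)^{1/2}$ satisfies

$$\rho_{k+1}^2\le(\rho_k+1)^2+d\tau^2\rho_k^2\le(1+1/N)(\rho_k+1)^2 .$$

It follows that $\rho_{N+1}\le\sqrt e\,(\sqrt d/2+N)\le3T$. By Markov's inequality, $\|2A_{N+1}\|_F\le e^L$ except with probability $36T^2e^{-2L}\le\frac1{4T}$. In that case

$$|\det(2A_{N+1})|\le e^{dL}.\tag{13}$$

**Lower bound.** Apply Fact 1 to every entry of every $W_k$, and to $\sum_k\operatorname{tr}W_k$. Except with probability $2(Nd^2+1)e^{-L}\le\frac1{4T}$,

$$\|W_k\|_F^2\le2Ld^2\tau^2\le\frac d{36N}\quad\text{for all }k,\qquad \Big|\sum_k\operatorname{tr}W_k\Big|\le\sqrt{2LNd\tau^2}\le\frac16 .$$

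Then $\|W_k\|_F\le1/6$, because $d\le N$. Also $\|H_k\|_F\le\operatorname{tr}H_k\le\eta n\le1/6$.

Any real square matrix $X$ with $\|X\|_F\le1/2$ has $\det(I+X)>0$ and

$$\ln\det(I+X)=\sum_{j\ge1}\frac{(-1)^{j+1}}j\operatorname{tr}(X^j)\ge\operatorname{tr}X-\|X\|_F^2,$$

because $|\operatorname{tr}(X^j)|\le\|X\|_F^j$ for $j\ge2$. Take $X=H_k+W_k$, for which

$$\|X\|_F^2\le2\|H_k\|_F^2+2\|W_k\|_F^2\le\frac13\operatorname{tr}H_k+\frac d{18N}.$$

Summing over $k$ gives

$$\ln\det(2A_{N+1})\ge\frac23\sum_k\operatorname{tr}H_k-\frac16-\frac d{18}.$$

Together with (13), this yields $\sum_k\operatorname{tr}H_k\le\frac32\big(dL+\frac16+\frac d{18}\big)\le2dL$. ∎

### EC.4 Proof of Theorem 1

Privacy is Proposition 1. If $N<d$, then $\mathrm{Regret}\le T\le nd\le4KdL/\eta$. Otherwise, Lemmas 1 and 2 hold together with probability at least $1-1/T$. We work on that event.

Fix $t\in\mathcal T_k$. For any price $p$, with $\phi=\phi(x_t,p)$, Lemma 1 gives

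$$\big|pf(\phi^\top\theta^*)-pf(\phi^\top\theta_k)\big|\le K\big|\langle A_k^{-\top}\phi,\ A_k(\theta^*-\theta_k)\rangle\big|\le K\|A_k^{-\top}\phi\| .$$

So the objective in (5) is at least the true expected revenue at every price, and at $p_t$ it exceeds the true expected revenue by at most $2Kw_t$. The regret of period $t$ is therefore at most $\min\{1,2Kw_t\}\le2K\min\{1,w_t\}$.

Lemma 2 now gives the first inequality in (10). The second follows from $N\le2T/n$. The failure event contributes at most $T\cdot(1/T)=1$ to the expectation. ∎

### EC.5 Proofs of Corollaries 1 and 2

Write $\ell=\ln(e/\delta)$. Since $2/\varepsilon\le1+\varepsilon^{-2}$, we have $\sigma^2\le1+2\ell/\varepsilon^2$.

For Corollary 1, first suppose $d\sigma^2\le T$. Then $d\sigma^2\le n\le d\sigma^2+1$, and (10) gives

$$\mathrm{Regret}\le8KRL\big(14d\sqrt{LT}+d^2\sigma^2\big)=\widetilde O\big(d\sqrt T+d^2+\varepsilon^{-2}d^2\ell\big).$$

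If $d\sigma^2>T$, the same bound holds because $\mathrm{Regret}\le T$. For that same reason, any term $X$ inside the $\widetilde O$ may be replaced by $\min\{T,X\}\le\min\{X,\sqrt{TX}\}$. Doing so for the last two terms gives (3).

For Corollary 2, the earlier messages determine $(\theta_k,A_k)$. Section EC.1 shows that, given this state, the message $(\widetilde H_k,\widetilde g_k)$ satisfies the $(\varepsilon,\delta)$ inequality for any two records. The regret bound is (10) with $n=1$ and $\sigma^2\le3\ell/\varepsilon^2$. ∎
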